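# The Alternation Hierarchy of Covariant-Contravariant Refinement Modal μ-calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariant-contravariant refinement modal μ-calculus (CCRML$^\mu$) extends the modal μ-calculus with quantifiers over CC-refinements. These quantifiers can be eliminated in favour of fixed points. This paper asks whether, conversely, they can eliminate alternations of fixed points, and proves a dichotomy over the class of all models. Fix a set of quantifiers and a non-empty set $B$ of actions. If one of the quantifiers has a covariant action and keeps every action in $B$ bivariant, then every μ-calculus formula over $B$ is equivalent to an alternation-free formula using that quantifier. Otherwise, for every $n\ge 1$, some $\Sigma_n$ formula over $B$ is equivalent to no $\Pi_n$ formula using the given quantifiers. In particular, the alternation hierarchies of CCRML$^\mu$ and of refinement modal μ-calculus are strict, and CTL, CTL\* and PDL with CC-refinement quantifiers are strictly weaker than the μ-calculus over the same actions. Strictness is proved on an uncountable frame under the continuum hypothesis, which is then removed by absoluteness.

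## 1 Introduction

The alternation of least and greatest fixed points is the main measure of complexity of a μ-calculus formula. Bradfield [4] and Lenzi [17] proved that no bounded number of alternations suffices, and Arnold [1] gave a diagonal proof on binary trees. Quantification over behaviourally related models can change this. With *bisimulation quantifiers*, the alternation-free logic PDL becomes as expressive as the whole μ-calculus [6, 14], and fixed points can be defined from the modality "always" [12]. D'Agostino and Lenzi [7] compared the levels of the resulting logic with those of the μ-calculus.

Bozzelli et al. [3] introduced refinement modal μ-calculus (RML$^\mu$) and a refinement version of CTL, whose quantifiers range over refinements. Xing [20] introduced CCRML$^\mu$, based on the covariant-contravariant refinements (CC-refinements) of [11]. Its quantifier $\exists_{(A_1,A_2)}$ may add transitions labelled in $A_1$ and remove transitions labelled in $A_2$. Both papers eliminate the quantifiers by moving them across the fixed points of a disjunctive formula. Related logics without fixed points are studied in [9].

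This paper considers the opposite elimination: *can CC-refinement quantifiers take over the work of alternating fixed points?* The motivating specifications in [20] have the form $\exists_{(A_1,A_2)}(\text{always }\varphi\wedge\psi)$, and the case of bisimulation quantifiers suggests that nesting such formulas might express everything. The usual witnesses for the hierarchy point the same way. Parity games on binary trees, with any number of priorities, are solved by an alternation-free formula with two nested refinement quantifiers (Example 2.5).

We answer the question for every set of quantifiers and every non-empty set $B$ of actions. Call $(A_1,A_2)$ a *writer* for $B$ if $A_1\ne\emptyset$ and $B\cap(A_1\cup A_2)=\emptyset$.

- Without a writer, no level of the hierarchy over $B$ collapses. This holds even though bound variables may occur under quantifiers, and even if we do not count the fixed points under quantifiers that can change $B$-transitions (Theorem 3.10).
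- With a writer, every μ-calculus formula over $B$ becomes alternation-free (Theorem 3.13).

There is no writer for the set of all actions, so the hierarchies of CCRML$^\mu$ and RML$^\mu$ are strict. For the quantifiers of [20], where $A_1$ and $A_2$ are both non-empty, the threshold is two actions outside $B$, and with two such actions "always" is the only fixed point needed. To our knowledge, these hierarchies have not been studied before.

The strictness proof follows Arnold's diagonal method. Its new ingredient is a frame of size $\aleph_1$ on which every quantified formula without writers costs no further alternation. This rests on countable winning strategies, a phenomenon related to the $\aleph_1$-continuity of Gouveia and Santocanale [13]. The collapse proof adapts the familiar method of guessing a run of an automaton with a bisimulation quantifier.

Section 2 recalls the logic and defines its alternation classes. Section 3 proves strictness and collapse. Section 4 closes with some remarks.

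## 2 CC-refinement modal μ-calculus

Fix a finite non-empty set $A$ of actions and a countably infinite set $Atom$ of letters. A *model* $M=\langle S,R,V\rangle$ consists of a non-empty set of states, a relation $R_a\subseteq S\times S$ for each $a\in A$, and a valuation $V:Atom\to 2^S$. Its *frame* is $\langle S,R\rangle$.

**Definition 2.1 (CC-refinement [11, 20]).** A *type* is a pair $\theta=(A_1,A_2)$ of disjoint subsets of $A$. The actions in $A_1$ are *covariant*, those in $A_2$ *contravariant*, and the others *bivariant*. A relation $\mathcal Z$ between the states of $M$ and $N$ is a *$\theta$-refinement* if, whenever $u\mathcal Zv$,

- **(atoms)** $u$ and $v$ satisfy the same letters;
- **(forth)** if $a\notin A_2$ and $uR^M_au'$, then $vR^N_av'$ and $u'\mathcal Zv'$ for some $v'$;
- **(back)** if $a\notin A_1$ and $vR^N_av'$, then $uR^M_au'$ and $u'\mathcal Zv'$ for some $u'$.

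We write $M,s\succeq_\theta N,t$ if some $\theta$-refinement links $s$ to $t$.

As in [20, Section 4], we allow $A_1$ or $A_2$ to be empty. The types $(\emptyset,A_2)$ give the refinements of [3].

**Definition 2.2 (Language).** The formulas of $\mathcal L^\mu_{CC}$, in negation normal form, are
$$\varphi::=\top\mid\bot\mid r\mid\neg r\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\Box_a\varphi\mid\Diamond_a\varphi\mid\exists_\theta\varphi\mid\forall_\theta\varphi\mid\mu q.\varphi\mid\nu q.\varphi,$$
where $r,q\in Atom$ and $\neg q$ does not occur in the scope of $\mu q$ or $\nu q$. For $B\subseteq A$, the set $\mathcal L^\mu_K(B)$ consists of the quantifier-free formulas whose actions lie in $B$. We put $\mathcal L^\mu_K=\mathcal L^\mu_K(A)$.

The modalities and fixed points have their usual meaning, and
$$M,s\models\exists_\theta\varphi\quad\text{iff}\quad M,s\succeq_\theta N,t\text{ and }N,t\models\varphi\text{ for some }(N,t).$$
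The quantifier $\forall_\theta$ is dual. As in [20], **(atoms)** also applies to a letter bound outside the quantifier.

Negation is defined by duality, $\eta$ stands for $\mu$ or $\nu$, and $\equiv$ denotes equivalence on all pointed models. We assume that no letter is bound twice, or is both free and bound. A *free literal* of $\varphi$ is a subformula $r$ or $\neg r$ with $r$ free, where $\neg r$ does not count as an occurrence of the literal $r$. A formula is *guarded* if a modality separates each occurrence of a bound letter from its binder.

When $B$ is fixed, we write
$$\Box_B\varphi=\bigwedge_{b\in B}\Box_b\varphi,\qquad \Box^*\varphi=\nu q.(\varphi\wedge\Box_Bq)\quad(q\text{ fresh}),$$
with duals $\Diamond_B$ and $\Diamond^*$. Thus $\Box^*$ means "always" along $B$-paths.

**Definition 2.3 (Alternation classes).** A *ranking* of $\varphi$ gives each bound letter $q$ a number $\Omega(q)$, odd for $\mu$ and even for $\nu$, such that $\Omega(q)\le\Omega(r)$ whenever the bound letter $r$ occurs free in the subformula $\eta q.\psi$.

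For $n\ge1$, let $I_n$ be the one of $\{0,\dots,n-1\}$ and $\{1,\dots,n\}$ whose maximum is odd. A formula is in $\Sigma_n$ if it has a ranking with values in $I_n$, and in $\Pi_n$ if it has one with values in the other set. It is *alternation-free* if no $\mu$-letter is free in a $\nu$-subformula and no $\nu$-letter is free in a $\mu$-subformula.

On $\mathcal L^\mu_K$ these are the usual classes [2, 5]. Negation exchanges $\Sigma_n$ and $\Pi_n$, and $\Sigma_n\cup\Pi_n\subseteq\Sigma_{n+1}\cap\Pi_{n+1}$.

**Definition 2.4 (Writer).** Let $\emptyset\ne B\subseteq A$. A type $(A_1,A_2)$, or a quantifier of that type, *affects* $B$ if $B\cap(A_1\cup A_2)\neq\emptyset$. It is a *writer* for $B$ if it does not affect $B$ and $A_1\ne\emptyset$.

The classes $\Sigma_n^B\supseteq\Sigma_n$ and $\Pi_n^B\supseteq\Pi_n$ are defined as in Definition 2.3, but ignoring every letter whose binder lies in the scope of a quantifier that affects $B$.

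**Example 2.5.** Let $A=B=\{a\}$ and $\theta=(\emptyset,\{a\})$. Consider parity games on the full binary tree, where $d$ marks left children, $e$ marks Eloise's nodes, and $p_i$ marks priority $i$, from a fixed finite set. Put $p_{\le i}=\bigvee_{j\le i}p_j$. Eloise wins iff the root satisfies
$$\exists_\theta\Big(\Box^*\big((e\to\Diamond_a\top)\wedge(\neg e\to\Diamond_ad\wedge\Diamond_a\neg d)\big)\wedge\bigwedge_{i\text{ odd}}\Box^*\neg\exists_\theta\Box^*(p_{\le i}\wedge\Diamond_a\Diamond^*p_i)\Big).$$
The outer quantifier chooses a strategy, and the inner one looks for a losing play. So the witnesses of [1] are all alternation-free in RML$^\mu$.

## 3 Alternation hierarchy

This section first gives a normal form for quantified formulas, and then establishes the two halves of the dichotomy.

### 3.1 Technical preliminary

All games are played by Eloise and Abelard. A player who cannot move loses. Eloise wins an infinite play iff the largest priority seen infinitely often is even.

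Let $\varphi$ be a quantifier-free formula with a ranking $\Omega$. Its *evaluation game* on $M$ has positions $(\psi,u)$, where $\psi$ is a subformula and $u$ a state. Eloise moves at $\vee$, $\Diamond_a$ and $\bot$, and Abelard at $\wedge$, $\Box_a$ and $\top$, in the usual way. From $\eta q.\psi$, and from the bound letter $q$, Eloise must move to $\psi$. A position $(l,u)$ with $l$ a free literal is terminal, and is won by Eloise iff $M,u\models l$. A position $(q,u)$ with $q$ bound has priority $\Omega(q)$, and all other positions have the least available priority.

**Proposition 3.1 ([10]; see [5, 18]).** $M,s\models\varphi$ iff Eloise wins the evaluation game from $(\varphi,s)$. In that case she has a positional winning strategy.

Note that the valuation enters this game only through the winners of the literal positions.

**Definition 3.2 (Disjunctive automaton [15]).** A *disjunctive automaton over $B$* is a tuple $\mathbb A=(Q,q_0,\delta,\Omega)$ with $Q$ finite, $q_0\in Q$ and $\Omega:Q\to\mathbb N$. Each $\delta(q)$ is a finite disjunction of formulas
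$$g\wedge\bigwedge_{a\in B}\nabla_aD_a,\qquad\text{where }\nabla_aD=\Box_a\bigvee D\wedge\bigwedge_{q'\in D}\Diamond_aq',$$
$g$ is a conjunction of literals, and $D_a\subseteq Q$.

At a position $(u,q)$ of the acceptance game, which has priority $\Omega(q)$, Eloise chooses a disjunct of $\delta(q)$ whose $g$ is true at $u$. She also chooses relations $Y_a\subseteq R_a(u)\times D_a$ such that

- **(dom)** every $a$-successor of $u$ occurs in $Y_a$;
- **(ran)** every member of $D_a$ occurs in $Y_a$.

Abelard then chooses $a$ and a pair in $Y_a$. The automaton accepts $(M,s)$ if Eloise wins from $(s,q_0)$.

**Proposition 3.3 ([15]; see [18]).**

1. Every $\varphi\in\mathcal L^\mu_K(B)$ is effectively equivalent to a disjunctive automaton over $B$ that uses only free literals of $\varphi$.
2. Satisfiability in $\mathcal L^\mu_K$ is decidable, and satisfiable formulas have finite models.
3. Consider a parity automaton whose transitions are built with $\wedge,\vee$ from literals and formulas $\Box_a\bigvee D$ and $\Diamond_aq$. It is effectively equivalent to a guarded formula using only the literals and modalities of its transitions.

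The elimination of quantifiers in the next proposition is due to [3, 20]. We include a proof because we need the shape of the resulting formula.

**Proposition 3.4.** Every $\varphi\in\mathcal L^\mu_{CC}$ is effectively equivalent to some $\varphi'\in\mathcal L^\mu_K$ whose free literals are among those of $\varphi$.

If $\varphi=\exists_{(A_1,A_2)}\psi$, then $\varphi'$ can be chosen guarded, without $\Diamond_a$ for $a\in A_1$, and without $\Box_a$ for $a\in A_2$. For $\forall_{(A_1,A_2)}\psi$ the same holds with $\Box$ and $\Diamond$ exchanged.

*Proof.* By induction and duality it suffices to treat $\exists_\theta\psi$ with $\theta=(A_1,A_2)$ and $\psi\in\mathcal L^\mu_K$. If $\psi$ is unsatisfiable, take $\bot$. Otherwise let $\mathbb A$ be a disjunctive automaton for $\psi$. Delete the states from which no model is accepted, together with the disjuncts that mention them. By **(ran)**, this does not change the language.

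Let $\mathbb A^\theta$ result from replacing $\nabla_aD$ by $\Box_a\bigvee D$ for $a\in A_1$, and by $\bigwedge_{q\in D}\Diamond_aq$ for $a\in A_2$. In the game, this drops **(ran)** for $a\in A_1$ and **(dom)** for $a\in A_2$. By Proposition 3.3(3), it is enough to show that $\mathbb A^\theta$ accepts exactly the models of $\exists_\theta\psi$.

Suppose that $\mathcal Z$ witnesses $M,s\succeq_\theta N,t$ and that $\mathbb A$ accepts $(N,t)$. At $(u,q)$, Eloise keeps a shadow position $(v,q)$ with $u\mathcal Zv$, reached by her winning strategy on $N$. That strategy supplies a disjunct and relations $Y_a$. She plays the same disjunct, with the relations
$$\{(u',q'):uR_au',\text{ and }u'\mathcal Zv'\text{ and }(v',q')\in Y_a\text{ for some }v'\}.$$
By **(atoms)**, $g$ holds at $u$. By **(forth)**, **(dom)** holds for $a\notin A_2$, and by **(back)**, **(ran)** holds for $a\notin A_1$. The play and its shadow visit the same automaton states, so she wins.

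Conversely, let $\sigma$ be a winning strategy for $\mathbb A^\theta$ on $(M,s)$. Let $N$ be the tree of partial plays consistent with $\sigma$. Each node carries the letters of its last $M$-state, and each edge carries the action chosen by Abelard. At each node, for every $a\in A_1$ and every $q'$ in the set $D_a$ chosen by $\sigma$, add an $a$-edge to the point of a fresh model that $\mathbb A$ accepts from $q'$.

Relating each $M$-state to the partial plays ending in it gives a $\theta$-refinement: **(forth)** follows from **(dom)**, and the added edges are covariant. These edges restore **(ran)** for $a\in A_1$, and every successor of a tree node comes with a state in $D_a$. Hence $\mathbb A$ accepts $N$ at its root. ∎

In particular, all formulas are bisimulation invariant, they are monotone in letters that occur only positively, and $\equiv$ is decidable.

### 3.2 Strictness

Fix $B=\{b_1,\dots,b_k\}$ with $k\ge1$. We first explain the idea.

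By Proposition 3.4, under a quantifier that affects $B$, one player, say Abelard, never moves along some action $b_j$. We build a frame on which this leaves him only countably many relevant options, whichever $j$ it is. Eloise then has essentially countable strategies. Under the continuum hypothesis (CH) there are only $\aleph_1$ of these, so in a game with branching $\aleph_1$ she can announce a whole strategy in one move. The quantified formula then needs no priorities of its own.

**Definition 3.5 (The frame $F$).** The states of $F$ are the empty sequence $\varepsilon$ and the triples $(x,i,\alpha)$, where $x$ is a finite sequence of countable ordinals, $1\le i\le k$ and $\alpha<\omega_1$. We identify $(x,k,\alpha)$ with the sequence $x\alpha$, and call sequences *main states*. The only edges are
$$x\xrightarrow{b_1}(x,1,\beta)\quad(\beta<\omega_1),\qquad\qquad(x,i-1,\alpha)\xrightarrow{b_i}(x,i,\beta)\quad(2\le i\le k,\ \beta\le\alpha).$$

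The frame has $\aleph_1$ states and, for each $j$, the following properties.

- **(F1)** From a main state $x$, the word $b_1\cdots b_k$ leads exactly to the states $x\alpha$ with $\alpha<\omega_1$.
- **(F2)** Every path with $k$ edges contains a $b_j$-edge. If $u$ has a $b_j$-edge to $(x,j,\beta)$, then it has one to $(x,j,\beta')$ for every $\beta'\le\beta$.
- **(F3)** Given $u$, there are only countably many $x$ such that the first $b_j$-edge of some path from $u$ ends in a state $(x,j,\beta)$.

The first two are immediate. For **(F3)**, if $u=y$ is main, or $u=(y,i,\alpha)$ with $i<j$, then $x=y$. If $u=(y,i,\alpha)$ with $j\le i<k$, then $x=y\gamma$ for some $\gamma\le\alpha$.

**Definition 3.6 (Circuit).** A *fact* is a pair $(l,u)$ of a literal and a state of $F$. It is true under a valuation $V$ if $(F,V),u\models l$. A *circuit* is a tree of finite depth built from facts by gates $\bigvee$ and $\bigwedge$, each with at most $\aleph_1$ inputs. Gates without inputs serve as false and true.

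**Lemma 3.7.** Assume CH. Let $\chi\in\mathcal L^\mu_K$ be guarded, and suppose that one of the modalities $\Box_b,\Diamond_b$ with $b\in B$ does not occur in it. Then there are circuits $\Phi_s$, one for each state $s$ of $F$, such that for every valuation $V$,
$$(F,V),s\models\chi\quad\text{iff}\quad\Phi_s\text{ is true under }V.$$
The circuits have a common depth bound and use only free literals of $\chi$.

*Proof.* We may assume that $\Box_{b_j}$ does not occur. Otherwise we treat $\neg\chi$ and dualize the circuits. So all $b_j$-moves in the evaluation game of $\chi$ on $F$ are Eloise's. Since $\chi$ is guarded, the number of consecutive non-modal moves is bounded. By **(F2)**, there is therefore a number $h$ such that any $h$ consecutive moves include a $b_j$-move.

A *segment* is a partial play whose last move, and no other, is a $b_j$-move. Its *link* is the triple $(c,w,c')$ of its first position, its sequence of formulas and its last position. Only finitely many $w$ occur. A *certificate* is a countable set $C$ of links such that, for every infinite chain
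$$(c_1,w_1,c_2),\ (c_2,w_2,c_3),\ \dots$$
in $C$, the sequence $w_1w_2\cdots$ satisfies Eloise's parity condition. These notions do not depend on $V$. There are at most $\aleph_1$ links, so by CH there are at most $\aleph_1^{\aleph_0}=\aleph_1$ certificates.

For a position $c$ and a certificate $C$, form a circuit $\Phi(c,C)$ from the tree of partial plays from $c$, cut after the first $b_j$-move. A node that completes a segment is true if its link is in $C$, and false otherwise. Among the other nodes, literal positions become facts, Eloise's positions become $\bigvee$-gates, and Abelard's become $\bigwedge$-gates.

This circuit has depth at most $h$. It is true under $V$ iff Eloise can force, from $c$, either a win before the first $b_j$-move or a segment whose link is in $C$. Put $c_0=(\chi,s)$ and
$$\Phi_s=\bigvee_{C\text{ a certificate}}\ \bigwedge\{\Phi(c,C):c=c_0\text{ or }c\text{ is the last position of a link in }C\}.$$

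**Claim 1.** If $\Phi_s$ is true under $V$, then $(F,V),s\models\chi$.

Take a certificate $C$ whose conjunction is true. Eloise plays the corresponding strategies one after another. She wins every finite play. An infinite play splits into segments whose links form a chain in $C$, so she wins it too.

**Claim 2.** If $(F,V),s\models\chi$, then $\Phi_s$ is true under $V$.

Let $\sigma$ be a positional winning strategy from $c_0$. Let $\Lambda$ be the set of links of those $\sigma$-consistent segments that start in a position reachable from $c_0$ under $\sigma$. Since $\sigma$ is positional, the segments behind an infinite chain in $\Lambda$ can be glued into a tail of a $\sigma$-consistent play from $c_0$. So every such chain satisfies the parity condition.

Call a link $\big(c,w,(\psi,(x,j,\beta))\big)\in\Lambda$ *minimal* if $\beta$ is least among the links in $\Lambda$ with the same $c$, $w$ and $x$. By **(F3)**, only countably many minimal links start in any given position. Let $C$ consist of the links that lie on a finite chain of minimal links starting in $c_0$. Then $C$ is countable, and hence a certificate.

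Let $c$ be $c_0$ or the last position of a link in $C$. Then $c$ is reachable under $\sigma$, and all minimal links starting in $c$ belong to $C$. From $c$, Eloise follows $\sigma$ until a $b_j$-move is due. If the play ends earlier, she has won. Otherwise the move is hers, and $\sigma$ would complete a link $\big(c,w,(\psi,(x,j,\beta))\big)\in\Lambda$. Let $\beta'\le\beta$ be the ordinal in the minimal link with the same $c,w,x$. By **(F2)** she may move to $(x,j,\beta')$ instead, and this completes a segment whose link is in $C$. So $\Phi(c,C)$ is true. ∎

We now introduce the witnesses. They are the game formulas of [10, 19], with each move spelled out as the word $b_1\cdots b_k$.

**Definition 3.8.** Let $n\ge1$. A *labelling* $\ell$ gives each main state a label in $\{\top,\bot\}\cup(\{\mathsf E,\mathsf A\}\times I_n)$. Take a letter $p_\lambda$ for each label $\lambda$. The valuation $V_\ell$ makes $p_{\ell(x)}$ true at each main state $x$, and makes nothing else true.

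The game $G(\ell)$ starts at $\varepsilon$. A state $x$ labelled $(\mathsf E,i)$ or $(\mathsf A,i)$ has priority $i$, and there Eloise or Abelard, respectively, moves to some $x\alpha$. At $\top$ Eloise wins, and at $\bot$ she loses. Put
$$W_n^B=\vec\eta\vec q.\Big(p_\top\vee\bigvee_{i\in I_n}\big((p_{\mathsf E,i}\wedge\Diamond_{b_1}\cdots\Diamond_{b_k}q_i)\vee(p_{\mathsf A,i}\wedge\Box_{b_1}\cdots\Box_{b_k}q_i)\big)\Big),$$
where the prefix binds the $q_i$ in decreasing order of $i$, by $\mu$ for odd $i$ and by $\nu$ for even $i$.

Then $W_n^B\in\Sigma_n\cap\mathcal L^\mu_K(B)$. By **(F1)** and Proposition 3.1,
$$(F,V_\ell),\varepsilon\models W_n^B\quad\text{iff}\quad\text{Eloise wins }G(\ell).\tag{3.2.1}$$

**Lemma 3.9.** Assume CH. If $\xi\in\Sigma_n^B$ contains no writer for $B$, then there is a labelling $\ell$ such that
$$(F,V_\ell),\varepsilon\models\xi\quad\text{iff}\quad(F,V_\ell),\varepsilon\models W_n^B.$$

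*Proof.* **(Quantifiers that do not affect $B$.)** Such a quantifier in $\xi$ has a type $\theta=(\emptyset,A_2)$ with $A_2\cap B=\emptyset$. Since $F$ has no $A_2$-edges, every $\theta$-refinement from a model on $F$ is a bisimulation. So $\exists_\theta\psi$, $\forall_\theta\psi$ and $\psi$ agree on $F$ under every valuation. We erase all these quantifiers, except those in the scope of a quantifier that affects $B$.

**(Quantifiers that affect $B$.)** Let $\chi_1,\dots,\chi_m$ be the maximal quantified subformulas that remain. Each begins with a quantifier that affects $B$. By Proposition 3.4 and Lemma 3.7, $\chi_i$ is computed at each state $s$ by a circuit $\Phi^i_s$ over the free literals of $\chi_i$. By inserting one-input gates we arrange, for one number $d$, that all facts lie at depth $2d$ and that the gates lie at smaller depths, with $\bigvee$ at even depths and $\bigwedge$ at odd ones.

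Extend $F$ to a frame $F^+$, with finitely many new actions, by adding the nodes of all these circuits as new states. Add

- an $e_i$-edge from $s$ to the root of $\Phi^i_s$;
- an $e$-edge from each gate to each of its inputs;
- an $f_l$-edge from each fact $(l,u)$ to $u$.

The frame $F^+$ has $\aleph_1$ states. Let $\xi^+$ result from $\xi$ by replacing each $\chi_i$ with
$$\Diamond_{e_i}(\Diamond_e\Box_e)^d\bigvee_l\Diamond_{f_l}\,l,$$
where $l$ ranges over the free literals of $\chi_i$.

Take any valuation on $F^+$. At a state of $F$, the displayed formula holds iff $\chi_i$ holds there under the restriction of the valuation to $F$. The same is then true of $\xi^+$ and $\xi$, by induction on the surrounding formula, using transfinite approximants for the fixed points. Moreover, $\xi^+$ is quantifier-free, and the ranking that witnesses $\xi\in\Sigma_n^B$ shows that $\xi^+\in\Sigma_n$.

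**(Diagonalization.)** Consider the evaluation game of $\xi^+$ on $F^+$ from $(\xi^+,\varepsilon)$. Its priorities lie in $I_n$, each position has at most $\aleph_1$ successors, and every reachable literal position is at a state of $F$.

We assign a position $\pi(x)$ to each main state $x$. Put $\pi(\varepsilon)=(\xi^+,\varepsilon)$. If $\pi(x)$ has successors, let the positions $\pi(x\alpha)$, $\alpha<\omega_1$, enumerate them, with repetitions allowed. Otherwise put $\pi(x\alpha)=\pi(x)$. No valuation is involved so far.

Now define $\ell(x)$ by recursion on the length $|x|$.

1. If $\pi(x)$ has successors, $\ell(x)$ consists of its owner and its priority.
2. If $\pi(x)$ has no successors and is not a literal position, $\ell(x)$ is $\top$ if Abelard is stuck, and $\bot$ if Eloise is.
3. If $\pi(x)=(l,u)$ is a literal position and $u$ is a main state with $|u|\ge|x|$, put $\ell(x)=(\mathsf E,\min I_n)$.
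4. For any other literal position $\pi(x)=(l,u)$, the state $u$ is not main or is shorter than $x$. So the truth value of $l$ at $u$ under $V_\ell$ is already determined, and we let $\ell(x)$ be that value.

Once a play of $G(\ell)$ reaches a state $x$ with $\pi(x)=(l,u)$, the value of $\pi$ stays constant. After finitely many moves clause 4 applies, and Eloise wins iff $l$ holds at $u$ under $V_\ell$.

Hence $G(\ell)$ is the unravelling of the evaluation game under $V_\ell$, up to repeated moves and finite delays at literal positions. Eloise therefore wins $G(\ell)$ iff $(F,V_\ell),\varepsilon\models\xi$. The lemma follows by (3.2.1). ∎

We can now prove strictness, with no set-theoretic hypothesis.

**Theorem 3.10 (Strictness).** Let $\emptyset\ne B\subseteq A$ and $n\ge1$. If $\varphi\in\Pi_n^B$ contains no writer for $B$, then $\varphi$ and $W_n^B$ differ on some finite pointed model.

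*Proof.* Under CH, Lemma 3.9 applied to $\xi=\neg\varphi$ gives $\varphi\not\equiv W_n^B$.

Propositions 3.3 and 3.4 provide an algorithm that, provably in ZFC, decides $\equiv$. Gödel's constructible universe $L$ satisfies ZFC and CH, and has the same natural numbers as the universe of all sets [16]. Inside $L$, the algorithm therefore answers "no" on the input $(\varphi,W_n^B)$. A finite computation has the same outcome inside and outside $L$. So $\varphi\not\equiv W_n^B$ holds outright.

Finally, $\neg(\varphi\leftrightarrow W_n^B)$ is equivalent to a satisfiable formula of $\mathcal L^\mu_K$, which has a finite model. ∎

### 3.3 Collapse

Let $\theta=(A_1,A_2)$ be a writer for $B$, and fix $a\in A_1$. Such a quantifier can record information by attaching $a$-successors to states, without disturbing their $B$-behaviour.

For a finite set $P$ of letters, write $M,s\sim_PN,t$ if $s$ and $t$ are linked by a relation that satisfies **(atoms)** for the letters outside $P$, and both **(forth)** and **(back)** for the actions in $B$. For $\psi\in\mathcal L^\mu_K(B)$, write $M,s\models\tilde\exists P.\psi$ if $M,s\sim_PN,t$ and $N,t\models\psi$ for some $(N,t)$. This is the bisimulation quantifier over $B$.

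Let $\psi^P$ result from $\psi$ by replacing each $m\in P$ with
$$\hat m=\Diamond_a(m\wedge\Box_a\bot).$$

**Lemma 3.11.** For every $\psi\in\mathcal L^\mu_K(B)$, we have $\exists_\theta\psi^P\equiv\tilde\exists P.\psi$.

*Proof.* Let $M,s\succeq_\theta N,t$ and $N,t\models\psi^P$. Obtain $N'$ from $N$ by making each $m\in P$ true exactly where $\hat m$ holds in $N$. Then $N',t\models\psi$. Also $M,s\sim_PN',t$, because $\theta$ does not affect $B$.

Conversely, let $\mathcal Z$ witness $M,s\sim_PN,t$, where $N,t\models\psi$. We build a model $K$ from three disjoint parts:

- the pairs $(u,v)\in\mathcal Z$, each with the letters of $u$;
- a copy $\{u^\circ:u\in S^M\}$ of $M$, with an $a$-loop added at every state;
- for each $m\in P$, a state $d_m$ without successors at which only $m$ is true.

The edges leaving a pair $(u,v)$ are
$$\begin{array}{ll}
(u,v)\xrightarrow{b}(u',v')&\text{if }b\in B,\ uR^M_bu',\ vR^N_bv'\text{ and }u'\mathcal Zv';\\
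(u,v)\xrightarrow{c}u'^\circ&\text{if }c\notin B\text{ and }uR^M_cu';\\
(u,v)\xrightarrow{a}d_m&\text{if }N,v\models m.
\end{array}$$

Relate each $u$ to $u^\circ$ and to all pairs $(u,v)$. This relation satisfies **(atoms)**, satisfies **(forth)** for all actions, and satisfies **(back)** for all actions except possibly $a$. So $M,s\succeq_\theta K,(s,t)$.

Because of the loops, $\hat m$ holds at $(u,v)$ iff $m$ holds at $v$. Hence $(u,v)\mapsto v$ is a bisimulation for the actions in $B$ once each $m\in P$ is read as $\hat m$ in $K$. It follows that $K,(s,t)\models\psi^P$. ∎

The next lemma is the standard description of an accepting run by bisimulation quantifiers. The formula
$$\mathrm{Fair}(\psi_1,\psi_2)=\nu q.\mu q'.\big(\psi_2\wedge((\psi_1\wedge\Diamond_Bq)\vee\Diamond_Bq')\big)$$
says that some infinite $B$-path from the current state satisfies $\psi_2$ everywhere and $\psi_1$ infinitely often. With fresh letters $y,z$, put
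$$\mathrm{Path}(\psi_1,\psi_2)=y\wedge\Box^*\Big((\neg y\to\Box_B\neg y)\wedge\big(y\to\psi_2\wedge\Diamond_B\Diamond^*(y\wedge z)\big)\wedge(z\to\psi_1)\Big).$$

Let $(Q,q_0,\delta,\Omega)$ be a disjunctive automaton over $B$ for $\varphi\in\mathcal L^\mu_K(B)$, and regard its states as fresh letters. Let $\mathrm{One}$ say that exactly one of them is true. Put $E_i=\bigvee\{q:\Omega(q)=i\}$, $L_i=\bigvee\{q:\Omega(q)\le i\}$ and
$$\mathrm{Run}=q_0\wedge\Box^*\Big(\mathrm{One}\wedge\bigwedge_{q\in Q}(q\to\delta(q))\Big)\wedge\bigwedge_{i\in\Omega(Q)\text{ odd}}\Box^*\neg\big(E_i\wedge\mathrm{Fair}(E_i,L_i)\big).$$

**Lemma 3.12.**

1. $\mathrm{Fair}(p,r)\equiv\tilde\exists\{y,z\}.\mathrm{Path}(p,r)$ for letters $p,r\notin\{y,z\}$.
2. $\varphi\equiv\tilde\exists Q.\mathrm{Run}$.

*Proof.* (1) Given a path witnessing $\mathrm{Fair}(p,r)$, unravel the model. Make $y$ true exactly on the path, and $z$ exactly at its $p$-states. Then $\mathrm{Path}(p,r)$ holds.

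Conversely, under $\mathrm{Path}(p,r)$ every $B$-reachable $y$-state starts a non-empty $B$-path to a state satisfying $y\wedge z$. All states on it satisfy $y$, since $\neg y$ is inherited by successors. Concatenating such paths yields $\mathrm{Fair}(p,r)$, which is invariant under $\sim_{\{y,z\}}$.

(2) If $M,s\models\varphi$, take the tree of partial plays consistent with a winning strategy in the acceptance game. Label each node with its automaton state, and with the letters outside $Q$ of its $M$-state. By **(dom)**, the root is $\sim_Q$-related to $(M,s)$. It satisfies $\mathrm{Run}$ by **(dom)**, **(ran)** and the parity condition.

Conversely, on a model of $\mathrm{Run}$, Eloise chooses a true disjunct of $\delta(q)$ and pairs each successor with its label. If the largest priority seen infinitely often in a play were an odd $i$, then $E_i\wedge\mathrm{Fair}(E_i,L_i)$ would hold at some state of the play. So she wins, and the model satisfies $\varphi$, which is invariant under $\sim_Q$. ∎

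We cannot simply apply Lemma 3.11 twice. The inner quantifier may add $a$-edges, and so alter the marks written by the outer one. We overcome this in two ways. The first copies the marks into bound letters, which **(atoms)** protects. The second uses marks that cannot be altered without detection.

**Theorem 3.13 (Collapse).** Let $\theta=(A_1,A_2)$ be a writer for $B$, and let $\varphi\in\mathcal L^\mu_K(B)$.

1. $\varphi$ is equivalent to an alternation-free formula whose quantifiers have type $\theta$ and are nested at most two deep.
2. Suppose also that $\theta'=(A_1',A_2')$ does not affect $B$ and that $A_1\cap A_2'\ne\emptyset$. Then $\varphi$ is equivalent to a formula whose only fixed points are $\Box^*$ and $\Diamond^*$, and whose quantifiers have types $\theta,\theta'$ and are nested at most three deep.

*Proof.* (1) For fresh letters $p,r$, put $\chi(p,r)=\exists_\theta\,\mathrm{Path}(p,r)^{\{y,z\}}$. By Lemmas 3.11 and 3.12, $\chi(p,r)\equiv\mathrm{Fair}(p,r)$. Both $p$ and $r$ occur only positively in $\chi(p,r)$.

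**Claim 1.** If $p$ and $r$ do not occur in $\psi_1,\psi_2$, then
$$\psi_1\wedge\mathrm{Fair}(\psi_1,\psi_2)\equiv\nu p.\big(\psi_1\wedge\nu r.(\psi_2\wedge\chi(p,r))\big).$$

We identify formulas with their truth sets. Every post-fixed point of $r\mapsto\psi_2\wedge\mathrm{Fair}(p,r)$ lies in $\psi_2$, and hence in $\mathrm{Fair}(p,\psi_2)$. The latter set is itself a post-fixed point, since every suffix of a witnessing path is again a witnessing path. So the inner fixed point is $\mathrm{Fair}(p,\psi_2)$. For the same two reasons, $\psi_1\wedge\mathrm{Fair}(\psi_1,\psi_2)$ is the greatest post-fixed point of $p\mapsto\psi_1\wedge\mathrm{Fair}(p,\psi_2)$. This proves the claim.

By Lemmas 3.11 and 3.12, $\varphi\equiv\exists_\theta\mathrm{Run}^Q$. Rewrite each subformula $E_i^Q\wedge\mathrm{Fair}(E_i^Q,L_i^Q)$ by Claim 1. In the result, the only fixed-point subformulas that depend on a letter bound further out are $\nu r.(\cdots)$ and the $\Box^*$ of $\mathrm{Path}$. They depend only on $p$ and $r$. These three binders are of the same kind, also after negations are pushed inwards. So the result is alternation-free.

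(2) Choose $a\in A_1\cap A_2'$. Let $\overline\psi$ result from $\psi$ by replacing each $q\in Q$ with $\Diamond_aq$.

**Claim 2.** $\varphi\equiv\exists_{\theta'}\exists_\theta\overline{\mathrm{Run}}$.

Neither type affects $B$. So, as in the first part of Lemma 3.11, the right side implies $\tilde\exists Q.\mathrm{Run}$, and hence $\varphi$.

Conversely, let $M,s\models\varphi$, and let $M^-$ be $M$ without its $a$-edges. Then $M,s\succeq_{\theta'}M^-,s$ and $M^-,s\models\varphi$. Using Lemma 3.12(2), build $K$ from $M^-$ as in Lemma 3.11, with $P=Q$. The only $a$-successors of pairs are now the states $d_q$, so $\Diamond_aq$ and $\hat q$ agree at all pairs. Hence $K,(s,t)\models\overline{\mathrm{Run}}$.

**Claim 3.** If $M,s\models\Box^*\overline{\mathrm{One}}$, then $\mathrm{Fair}(\overline{E_i},\overline{L_i})$ holds at $s$ iff
$$M,s\models\exists_\theta\big(\Box^*\overline{\mathrm{One}}\wedge\mathrm{Path}(\overline{E_i},\overline{L_i})^{\{y,z\}}\big).$$

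Given a witnessing path, let $N$ be the unravelling of $M$. Make $y$ true exactly on the path, and $z$ exactly at its $\overline{E_i}$-states. Build $K$ with $P=\{y,z\}$, where $\mathcal Z$ relates each state to its copies. No $q\in Q$ holds at $d_y$ or $d_z$, so $\Diamond_aq$ holds at $(u,v)$ iff it holds at $u$. Thus $K$ is the required refinement.

Conversely, a refinement as displayed contains a witnessing path, by the argument of Lemma 3.12(1). By **(back)** it is matched by a $B$-path from $s$ in $M$. Let $u$ in $M$ and $v$ be corresponding states. If $u\models\Diamond_aq$, then $v\models\Diamond_aq$ by **(forth)** and **(atoms)**. Each of $u$ and $v$ satisfies $\Diamond_aq$ for exactly one $q\in Q$, so this $q$ is the same for both. Hence the path in $M$ is a witnessing path too. This proves the claim.

The formula $\overline{\mathrm{Run}}$ asserts $\overline{\mathrm{One}}$ at all $B$-reachable states. So Claim 3 allows us to replace each occurrence of $\mathrm{Fair}$ in it, and only $\Box^*$ and $\Diamond^*$ remain. ∎

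Theorems 3.10 and 3.13 together give the answer to our question.

**Theorem 3.14 (Dichotomy).** Let $\Theta$ be a set of types and $\emptyset\ne B\subseteq A$.

1. If $\Theta$ contains a writer for $B$, every formula of $\mathcal L^\mu_K(B)$ is equivalent to an alternation-free formula with quantifiers from $\Theta$.
2. Otherwise, for every $n\ge1$, some $\Sigma_n$ formula of $\mathcal L^\mu_K(B)$ is equivalent to no $\Pi_n$ formula with quantifiers from $\Theta$.

**Corollary 3.15.**

1. For every set of types, the alternation hierarchy of the μ-calculus with these quantifiers is strict. This includes CCRML$^\mu$, and RML$^\mu$ with one or several agents.
2. CTL, PDL and CTL\* over $A$, extended with all CC-refinement quantifiers, are strictly less expressive than $\mathcal L^\mu_K$.
3. Let $\Theta$ consist of all types with $A_1,A_2\ne\emptyset$, and let $\emptyset\ne B\subseteq A$. If $|A-B|\ge2$, every formula of $\mathcal L^\mu_K(B)$ is equivalent to one with quantifiers from $\Theta$ whose only fixed points are $\Box^*$ and $\Diamond^*$. If $|A-B|\le1$, Theorem 3.14(2) applies.

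*Proof.* (1) No type is a writer for $A$. So $W^A_{n+1}\in\Sigma_{n+1}$ is equivalent to no formula in $\Pi_{n+1}\supseteq\Sigma_n\cup\Pi_n$.

(2) The usual translations [5, 8] are compositional, and build every formula from $\Sigma_2$ and $\Pi_2$ formulas by substitution without capture. Extended by leaving the quantifiers in place, they take values in $\Pi_3$. So these logics cannot express $W_3^A$. They are contained in $\mathcal L^\mu_K$ by Proposition 3.4.

(3) For distinct $a,a'\notin B$, apply Theorem 3.13(2) to $\theta=(\{a\},\{a'\})$ and $\theta'=(\{a'\},\{a\})$. If $|A-B|\le1$, every type in $\Theta$ affects $B$. ∎

## 4 Discussion

CC-refinement quantifiers remove all alternation from the properties of a set of actions exactly when one of them leaves those actions bivariant and has a covariant action on which to write. They may still help with individual formulas in the other case, as Example 2.5 illustrates.

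The only property of a quantifier affecting $B$ that Section 3.2 uses is that it removes one modality. So the same proof sharpens the hierarchy theorem for the plain μ-calculus. The formula $W_n^B$ is equivalent to no $\Pi_n$ formula even if we ignore the binders inside guarded subformulas that omit one of the modalities $\Box_b,\Diamond_b$ with $b\in B$. These subformulas may depend on outer bound letters, and different ones may omit different modalities.

The continuum hypothesis serves only to count certificates in Lemma 3.7. Finite separating models exist and can be found by search, but the proof does not describe them, and a direct finite construction would be of interest. We also leave open whether "always" alone suffices with a single writer, and what happens on restricted classes of frames.

## References

[1] A. Arnold. The μ-calculus alternation-depth hierarchy is strict on binary trees. *RAIRO Theoretical Informatics and Applications* 33, 1999.

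[2] A. Arnold and D. Niwiński. *Rudiments of μ-calculus*. North-Holland, 2001.

[3] L. Bozzelli, H. van Ditmarsch, T. French, J. Hales and S. Pinchinat. Refinement modal logic. *Information and Computation* 239, 2014.

[4] J. Bradfield. The modal mu-calculus alternation hierarchy is strict. *Theoretical Computer Science* 195, 1998.

[5] J. Bradfield and I. Walukiewicz. The mu-calculus and model checking. In *Handbook of Model Checking*. Springer, 2018.

[6] G. D'Agostino and M. Hollenberg. Logical questions concerning the μ-calculus. *Journal of Symbolic Logic* 65, 2000.

[7] G. D'Agostino and G. Lenzi. Comparing levels of bisimulation quantifiers logic with the mu-calculus. ILLC report PP-2001-21, 2001.

[8] M. Dam. CTL\* and ECTL\* as fragments of the modal μ-calculus. *Theoretical Computer Science* 126, 1994.

[9] H. van Ditmarsch, T. French, R. Galimullin and L. B. Kuijer. Modal logic for simulation, refinement, and mutual ignorance. arXiv:2511.22390, 2025.

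[10] E. A. Emerson and C. S. Jutla. Tree automata, mu-calculus and determinacy. In *FOCS*, 1991.

[11] I. Fábregas, D. de Frutos-Escrig and M. Palomino. Non-strongly stable orders also define interesting simulation relations. In *CALCO*, 2009.

[12] T. French. *Bisimulation Quantifiers for Modal Logics*. PhD thesis, University of Western Australia, 2006.

[13] M. J. Gouveia and L. Santocanale. $\aleph_1$ and the modal μ-calculus. arXiv:1704.03772, 2017.

[14] M. Hollenberg. *Logic and Bisimulation*. PhD thesis, Utrecht University, 1998.

[15] D. Janin and I. Walukiewicz. Automata for the modal μ-calculus and related results. In *MFCS*, 1995.

[16] K. Kunen. *Set Theory: An Introduction to Independence Proofs*. North-Holland, 1980.

[17] G. Lenzi. A hierarchy theorem for the μ-calculus. In *ICALP*, 1996.

[18] Y. Venema. *Lectures on the Modal μ-calculus*. Lecture notes, University of Amsterdam.

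[19] I. Walukiewicz. Monadic second-order logic on tree-like structures. *Theoretical Computer Science* 275, 2002.

[20] H. Xing. Covariant-contravariant refinement modal μ-calculus. arXiv:2208.02989, 2022.
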